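# Sharp Bounds on Distributionally Robust Treatment Effects with Several Outcomes: The Exact Limit of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Yang (2025) predict treatment effects in a new population by minimizing worst-case mean squared error over a Wasserstein ball. For one outcome, they bound this partially identified predictor sharply. We determine how far this extends to vector outcomes, with Euclidean cost and a common adversarial weight. Fix the radius and the length $t>0$ of the average effect. Let $f$ be their prediction for a homogeneous effect of size $t$, and let $r=\max_{f\le s\le t}\sqrt{s(t-s)}$. For finitely supported marginals with bounded covariance matrices, the sharp bounds on a unit contrast can be computed in polynomial time to within any constant above $r$. Any constant error below $r$ is NP-hard. The same $r$ is the limiting minimax estimation error for a fixed number, at least three, of outcomes supported in a sufficiently large ball. Both lower bounds use outcomes with small variance in some directions. The constant $r$ is zero exactly up to the radius at which Xu and Yang's delayed shrinkage ends.

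## 1 Introduction

A randomized experiment identifies average effects in the population where it was run. A decision to expand or continue the program concerns a different population. Xu and Yang (2025) address this gap with a predictor that minimizes the worst-case mean squared error over a Wasserstein ball of radius $\delta$. The predictor depends on the joint law of the two potential outcomes, so it is only partially identified. For a single outcome, they obtain sharp bounds from the two Fréchet–Hoeffding copulas and estimate them consistently. They also find *delayed shrinkage*: a homogeneous effect is predicted without adjustment until $\delta$ passes a cutoff $\bar\delta$.

Most evaluations record several outcomes, such as earnings in each of several years, and Xu and Yang name multiple post-treatment periods as a direction for future work. This paper asks how accurately their sharp bounds can be obtained in that case. We keep their loss, their adversarial weight and their recommended Euclidean cost, and let the outcome take values in $\mathbb R^K$.

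The answer is a single constant. Let $t>0$ be the length of the average treatment effect. Their cutoff, and their prediction for a homogeneous effect of size $t$, are

$$
\bar\delta=\sqrt{1+2/t^2},\qquad
f=\begin{cases}t,&\delta\le\bar\delta,\\[2pt] \sqrt{2/(\delta^2-1)},&\delta>\bar\delta.\end{cases}
$$

Define

$$
r=\max_{f\le s\le t}\sqrt{s(t-s)}=\begin{cases}\sqrt{f(t-f)},&f\ge t/2,\\ t/2,&f<t/2.\end{cases}\tag{1}
$$

Our first result concerns computation. Fix $t$ and $\delta$, and suppose the marginals are known, finitely supported and have bounded covariance matrices. For every fixed $\varepsilon>0$, the sharp bounds on a unit contrast can be computed to within $r+\varepsilon$ in polynomial time, with $K$ part of the input. When $r>0$, computing them to within $r-\varepsilon$ is NP-hard. Thus, unless P = NP, a polynomial-time approximation scheme exists if and only if $\delta\le\bar\delta$.

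Our second result concerns estimation with unlimited computation. For fixed $K\ge3$ and outcomes in a sufficiently large ball, the minimax absolute error of estimating a sharp bound converges to $r$. For every $K\ge2$, uniformly consistent estimation over this class is possible if and only if $\delta\le\bar\delta$.

The two results have a common cause. Beyond $\bar\delta$, the optimal predictions of a homogeneous effect fill a disc of radius $\sqrt{f(t-f)}$, which is a single point when $K=1$. Arbitrarily little heterogeneity can select a point near either end of a diameter, and this drives both lower bounds. The upper bounds show that all such instability is confined to a spherical cap of diameter $2r$. Outside the cap, the predictor is stable and can be approximated using a bounded number of individual effects.

The lower bounds use marginals with small variance in some directions. They do not contradict the scalar theorems of Xu and Yang.

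Section 2 sets up the problem, and Section 3 describes the identified set. Sections 4 and 5 treat computation and estimation. Section 6 discusses the radius, and Section 7 concludes. Proofs are in the appendices.

### 1.1 Related Literature

One related line of work uses optimal transport for partial identification. See Fan and Park (2010), Ji, Lei and Spector (2023), Lin et al. (2026), and the survey by Galichon and Henry (2026). Wang, Zhang and Gao (2026) consider high-dimensional potential outcomes. When the parameter is an expectation under the unknown coupling of two finite marginals, its sharp bounds are linear programs in any dimension. Hardness is known for transport problems with many marginals (Altschuler and Boix-Adserà, 2021). Our problem has two marginals, but the parameter is a minimizer that depends on the coupling. In this respect it resembles interval linear systems (Rohn and Kreinovich, 1995) and bilevel programs (Sugishita and Carvalho, 2025), which are NP-hard in general. Those results do not determine the attainable accuracy here.

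A second line is Wasserstein distributionally robust estimation. The scalar formula used by Xu and Yang comes from Blanchet, Kang and Murthy (2019). Nguyen et al. (2023) study vector-valued minimax mean squared error through second moments and least favorable distributions, with a known center for the ball. We use the same reduction to second moments.

Other tools are also borrowed. The adversary's optimality conditions are those of the trust-region problem (Moré and Sorensen, 1983). Sparse approximation by sampling is due to Maurey (Pisier, 1981), and Barman (2015) combines it with enumeration and convex programming. Encoding signs through absolute values is familiar from hardness proofs for phase retrieval (Fickus et al., 2014). To our knowledge, the constant (1), its matching upper and lower bounds, and the role of $\bar\delta$ as a threshold for computation and estimation are new.

## 2 Setup

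Let $Y(1),Y(0)\in\mathbb R^K$ have marginals $P_1,P_0$ with finite second moments, and let $\Pi$ be the set of their couplings. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Put

$$
\Delta=Y(1)-Y(0),\qquad \tau^*=\mathbb E\Delta,\qquad t=|\tau^*|>0,\qquad S_\pi=\mathbb E_\pi|\Delta|^2 .
$$

For $\pi\in\Pi$, let $\bar\pi$ be the law of $(Y(1),Y(0),1)$. For a radius $\delta>0$, the worst-case risk of a prediction $\tau\in\mathbb R^K$ is

$$
R_\pi(\tau)=\sup_{Q:\,W_2(Q,\bar\pi)\le\delta}\mathbb E_Q\big|\tilde Y(1)-\tilde Y(0)-w\tau\big|^2 .
$$

Here $Q$ is the law of $(\tilde Y(1),\tilde Y(0),w)$, and $W_2$ is the Euclidean 2-Wasserstein distance.

The cheapest way to change $\Delta$ by $\sqrt2z$ moves the two potential outcomes equally in opposite directions, at cost $|z|^2$. Therefore

$$
R_\pi(\tau)=\sup\big\{\|\Delta+\sqrt2z-w\tau\|^2:\ \|z\|^2+\|w-1\|^2\le\delta^2\big\},\tag{2}
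$$

where $(z,w)$ may use additional randomness. Optimizing over $z$, and then over $w$ given $y=\|w-1\|^2$, gives by Cauchy–Schwarz

$$
R_\pi(\tau)^{1/2}=\sup_{\|w-1\|\le\delta}\Big\{\|\Delta-w\tau\|+\sqrt{2(\delta^2-\|w-1\|^2)}\Big\}\tag{3}
$$

$$
=\max_{0\le y\le\delta^2}\Big\{\big(a+2\sqrt{by}+y|\tau|^2\big)^{1/2}+\sqrt{2(\delta^2-y)}\Big\},\tag{4}
$$

where $a=\|\Delta-\tau\|^2$ and $b=\|\tau^\top(\Delta-\tau)\|^2$. For $K=1$, this equals $\sqrt a+\delta\sqrt{2+\tau^2}$, the objective of Xu and Yang with $q=2$.

The function $R_\pi$ is convex and coercive. The identified set, and the sharp upper bound on a contrast $c$ with $|c|=1$, are

$$
\mathcal T=\bigcup_{\pi\in\Pi}\operatorname*{arg\,min}_\tau R_\pi(\tau),\qquad U(c)=\sup_{\tau\in\mathcal T}c^\top\tau .
$$

The sharp lower bound is $-U(-c)$, so it suffices to study $U$.

**Remark 2.1.** In Xu and Yang's formulation, $w$ is the perturbed constant regressor in a regression of $\Delta$ on a constant. The multivariate regression has the same single regressor, which is why $w$ is common to all outcomes. Applying the scalar method to each outcome separately defines a different parameter, in which each outcome has its own least favorable population.

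## 3 Identification

The following description of the least favorable weight underlies all our results.

**Proposition 3.1.** *Let $\tau$ minimize $R_\pi$. There are a random weight $w$ and numbers $\kappa\in[0,1]$ and $\mu>0$, with $\mu\ge|\tau|^2$, such that:*

*(a) $\mathbb Ew=\mathbb Ew^2=\kappa$ and $\mathbb E[w\Delta]=\kappa\tau$;*

*(b) $\tau^\top\Delta=\mu-(\mu-|\tau|^2)w$ almost surely;*

*(c) $\mu^2(\delta^2-1+\kappa)=2(S_\pi-\kappa|\tau|^2)\ge0$;*

*(d) $R_\pi(\tau)^{1/2}\le\sqrt{S_\pi}+\sqrt{2(\delta^2-1+\kappa)}$;*

*(e) $R_\pi(v)\ge R_\pi(\tau)+\kappa|v-\tau|^2$ for all $v\in\mathbb R^K$.*

When $\kappa>0$, the predictor is a weighted average of individual effects, with possibly negative weights, and $\kappa$ measures its stability. Taking expectations in (b) gives

$$
\tau^\top\tau^*=\kappa|\tau|^2+(1-\kappa)\mu\ \ge\ |\tau|^2 .\tag{5}
$$

Hence $\mathcal T$ lies in the ball $\mathcal B=\{\tau:|\tau|^2\le\tau^\top\tau^*\}$, which has the segment from $0$ to $\tau^*$ as a diameter. For $K=1$, this is the sign preservation and shrinkage found by Xu and Yang. In any dimension, it shows that $c^\top\tau^*/2$ is within $t/2$ of $U(c)$.

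### 3.1 Homogeneous Treatment Effect

**Proposition 3.2.** *If $\Delta=\tau^*$ almost surely under $\pi$, then the minimizers of $R_\pi$ form the set $\{\tau\in\mathcal B:\tau^\top\tau^*=tf\}$.*

For $\delta\le\bar\delta$, this set is $\{\tau^*\}$, so delayed shrinkage holds in every dimension. For $\delta>\bar\delta$, it is a $(K-1)$-dimensional disc of radius $\sqrt{f(t-f)}$. The adversary then sets $w=0$, and the realized loss does not depend on the prediction.

### 3.2 Heterogeneous Treatment Effect

For $0<\eta<f$, define a cap of $\mathcal B$ and the part of the identified set below it:

$$
\mathcal C_\eta=\{\tau\in\mathcal B:\tau^\top\tau^*\ge t(f-\eta)\},\qquad
\mathcal T_\eta=\{\tau\in\mathcal T:\tau^\top\tau^*\le t(f-\eta)\}.
$$

Let $s_\eta=\max\{f-\eta,t/2\}$ and $r_\eta=\sqrt{s_\eta(t-s_\eta)}$. Then $r_\eta\to r$ as $\eta\to0$.

Below the cap, a nearly optimal prediction is close to an optimal one. The constants do not depend on $K$ or on the coupling.

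**Proposition 3.3.** *Let $0<\eta<f$ and $x=\eta/(2f+f^3)$. Let $\tau$ and $\kappa$ be as in Proposition 3.1. If $v^\top\tau^*\le t(f-\eta)$ and $R_\pi(v)-R_\pi(\tau)<\delta x\eta$, then*

$$
\kappa>x^2\qquad\text{and}\qquad |v-\tau|^2\le\frac{R_\pi(v)-R_\pi(\tau)}{x^2}.
$$

The next result means that we never need to decide whether $\mathcal T$ enters the cap.

**Proposition 3.4.** *(1) The cap $\mathcal C_\eta$ lies in the ball with center $s_\eta\tau^*/t$ and radius $r_\eta$.*

*(2) The set $\mathcal T$ is compact and connected.*

*(3) Suppose every point of $\mathcal T_\eta$, and at least one point of $\mathcal T$, is within distance $d$ of a set $\mathcal L$. Then every point of $\mathcal T$ is within $2r_\eta+d$ of $\mathcal L$.*

Inside the cap, the predictor is drawn to directions in which the individual effect is nearly constant.

**Proposition 3.5.** *Let $\delta>\bar\delta$ and $\mu_0=f\sqrt{S_\pi}$. If $|v|^2<\mu_0$, then every minimizer $\tau$ of $R_\pi$ satisfies*

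$$
\|\mu_0-\tau^\top\Delta\|\le\frac{4\delta^2\mu_0}{\delta^2-1}\cdot\frac{\|\mu_0-v^\top\Delta\|}{\mu_0-|v|^2}.
$$

## 4 Computation

Fix rational numbers $t,\delta>0$ and $M\ge1$. The input consists of $K$, a rational unit vector $c$, and the two marginals.

**Assumption 1.** Each of $P_1,P_0$ is given as a list of at most $n$ rational points with rational masses, and $|\tau^*|=t$.

**Assumption 2.** $\operatorname{Var}(Y(j))\preceq MI$ for $j=0,1$.

The empirical distributions of two treatment arms are the leading example of finitely supported marginals. If the treatment probability is $e$ and the realized outcome is rescaled to have covariance at most $I$, Assumption 2 holds with $M=1/\min\{e,1-e\}$.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a deterministic polynomial-time algorithm that returns $\hat U$ with $|\hat U-U(c)|\le r+\varepsilon$. The degree of the polynomial depends only on $t,\delta,M$ and $\varepsilon$.*

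The degree is large for small $\varepsilon$. The purpose of the algorithm is to show that the following lower bound is exact.

**Theorem 4.2.** *Let $\delta>\bar\delta$ and $0<\varepsilon<r$. Under Assumptions 1 and 2, it is NP-hard to distinguish between the following two cases for the identified interval $\{\tau_2:\tau\in\mathcal T\}$ of the second outcome:*

*(i) it is contained in $[-r-\varepsilon,\,-r+\varepsilon]$;*

*(ii) it contains $[-r+\varepsilon,\,r-\varepsilon]$.*

*This holds even when all numerators and denominators in the input are polynomially bounded. In particular, approximating $U(c)$ to within any constant smaller than $r$ is NP-hard.*

In case (i), the robust effect on the second outcome is negative and nearly point identified. In case (ii), its sign is not identified. Unless P = NP, every polynomial-time procedure that always reports a valid upper bound must therefore sometimes exceed the sharp bound by nearly $2r$.

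Assumption 2 cannot be dropped from Theorem 4.1.

**Proposition 4.1.** *Under Assumption 1 alone, for every $\delta>0$ and $0<\varepsilon<t/2$, it is NP-hard to distinguish $U(c)\le\varepsilon$ from $U(c)\ge t-\varepsilon$. Thus no constant error below the trivial $t/2$ is attainable in polynomial time unless P = NP.*

**Remark 4.1.** The instances in Theorem 4.2 have nearly singular covariance matrices. This can be avoided if couplings must also respect an observed, finitely supported covariate $X$. Take $X$ independent of the outcomes in those instances, and add to both potential outcomes the same function of $X$ with covariance $I$. The possible laws of $\Delta$ do not change, and now $I\preceq\operatorname{Var}(Y(j))\preceq2I$. The proof of Theorem 4.1 also applies, since the admissible couplings still form an explicit polytope.

## 5 Estimation

We now fix $K$, $t$, $\delta$ and the unit vector $c$, and place no limit on computation. Write $U_P$ for $U(c)$ under the marginals $P=(P_1,P_0)$.

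**Assumption 3.** We observe an i.i.d. sample $(Y_i,T_i)_{i=1}^n$ with $Y_i=Y_i(T_i)$. Treatment is independent of the potential outcomes and has a fixed probability $e\in(0,1)$.

**Assumption 4.** $\mathcal P$ is the class of all pairs of marginals with $|\tau^*|=t$ that are supported in $\{y:|y|\le B\}$, where $B\ge t^2/f$ is fixed.

**Theorem 5.1.** *Under Assumptions 3 and 4, if $K\ge3$, then*

$$
\lim_{n\to\infty}\ \inf_{\hat U}\ \sup_{P\in\mathcal P}\ \mathbb E_P|\hat U-U_P|=r .
$$

*If $K=2$, the minimax error is at least $\sqrt{f(t-f)}$ and at most $r+o(1)$. For every $K\ge2$, a uniformly consistent estimator over $\mathcal P$ exists if and only if $\delta\le\bar\delta$.*

The lower bound comes from a subpopulation that is too rare to be sampled but determines which point of the disc is optimal. It uses the fact that $\mathcal P$ places no lower bound on variances, unlike the class on which Xu and Yang establish uniform inference.

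## 6 Choice of Radius

Since $\bar\delta>1$, every radius up to one has $r=0$. This includes the radii 0.1 and 1 in the six Monte Carlo designs of Xu and Yang. Larger radii arise when $\delta$ is increased as a stress test, and then $r$ grows like $\sqrt{\delta-\bar\delta}$ just beyond the cutoff. Table 1 evaluates (1) at $t=2$, one of the values they use to illustrate delayed shrinkage.

**Table 1.** The limit of accuracy for $t=2$, where $\bar\delta\approx1.22$

| $\delta$ | 1.20 | 1.25 | 1.30 | 1.50 | 2.00 |
|---|---|---|---|---|---|
| Homogeneous prediction $f$ | 2.00 | 1.89 | 1.70 | 1.26 | 0.82 |
| Limit of accuracy $r$ | 0 | 0.46 | 0.71 | 0.96 | 1.00 |

Once $\delta^2\ge1+8/t^2$, we have $r=t/2$. Reporting half of the average effect is then optimal in the worst-case sense of Section 4.

## 7 Conclusion

With several outcomes, the end of delayed shrinkage is also the point at which sharp bounds cease to be computable, or uniformly estimable, to arbitrary accuracy over the classes considered here. Formula (1) gives the attainable accuracy at every radius.

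We have not treated non-Euclidean costs. We also have not determined the attainable accuracy when the covariance matrices are bounded below and there are no covariates. Finding a practical algorithm for $\delta\le\bar\delta$ remains open.

## Appendix A: Proof of the Identification Results

We write $S=S_\pi$ and $R=R_\pi$ when the coupling is fixed.

**Proof of Proposition 3.1:**

*Step 1. A saddle point.* The payoff in (2) is convex and continuous in $\tau$, and linear in the second-moment matrix of $(\Delta,1,z,w-1)$. The feasible matrices are the positive semidefinite ones whose $(\Delta,1)$ block is given and whose $(z,w-1)$ block has trace at most $\delta^2$. Each is attained by taking $(z,w-1)$ to be a linear function of $(\Delta,1)$ plus independent centered Gaussian noise.

This set of matrices is compact and convex. By Sion's (1958) minimax theorem, the infimum over $\tau$ and the maximum over matrices can be interchanged. Hence there is a feasible $(z,w)$ that maximizes the payoff at $\tau$, and against which $\tau$ minimizes the payoff.

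*Step 2. The adversary's conditions.* Put $h=(z,w-1)$, $Ah=\sqrt2z-(w-1)\tau$ and $\rho=\Delta-\tau+Ah$. The squared operator norm of $A$ on $L^2$ is $2+|\tau|^2$. A nonconstant convex function has no interior maximum on a ball, so $\|h\|=\delta$. The Lagrange condition gives $A^*\rho=\lambda h$ for some $\lambda$. For any $h'$ with $\|h'\|=\delta$,

$$
0\ge\|\Delta-\tau+Ah'\|^2-\|\rho\|^2=\|A(h'-h)\|^2-\lambda\|h'-h\|^2 .
$$

Every direction not orthogonal to $h$ is a multiple of some such $h'-h$. These directions are dense, so $\lambda\ge2+|\tau|^2$.

Set $\mu=\lambda-2$. The Lagrange condition reads $\sqrt2\rho=\lambda z$ and $\tau^\top\rho=\lambda(1-w)$. Substituting the first equation into $\rho=\Delta-w\tau+\sqrt2z$ gives $\mu\rho=\lambda(\Delta-w\tau)$. If $\mu=0$, then $\tau=0$ and $\Delta=0$, contradicting $t>0$. Thus $\mu>0$, and

$$
z=\frac{\sqrt2}{\mu}(\Delta-w\tau),\qquad \mu(1-w)=\tau^\top(\Delta-w\tau).\tag{A.1}
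$$

The second identity is (b).

*Step 3. The predictor's condition.* Since $\tau$ minimizes the payoff against $(z,w)$, we have $\mathbb E[w\rho]=0$, and so $\mathbb E[w(\Delta-w\tau)]=0$. Define $\kappa=\mathbb Ew^2$. Multiplying the second identity in (A.1) by $w$ and taking expectations gives $\mathbb Ew=\kappa$. This proves (a), and $\kappa^2\le\kappa$ gives $\kappa\in[0,1]$.

It follows that $\|\Delta-w\tau\|^2=S-\kappa|\tau|^2$ and $\|w-1\|^2=1-\kappa$. Hence $\|z\|^2=\delta^2-1+\kappa$, which with (A.1) proves (c). The triangle inequality for $\rho$ proves (d). Finally,

$$
R(v)\ge\|\rho-w(v-\tau)\|^2=R(\tau)+\kappa|v-\tau|^2,
$$

which is (e). ∎

**Proof of Proposition 3.2:**

Let $\tau$ be a minimizer. If $\kappa>0$, then (a) gives $\tau=\tau^*$, and (e) shows that it is the only minimizer. If $\kappa=0$, then (b) and (c) give $\delta>1$ and $\tau^\top\tau^*=\mu=t\sqrt{2/(\delta^2-1)}$. As $\tau^\top\tau^*\le t^2$, this forces $\delta\ge\bar\delta$ and $\tau^\top\tau^*=tf$. This settles the case $\delta\le\bar\delta$.

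For $\delta>\bar\delta$, it remains to show that each $v\in\mathcal B$ with $v^\top\tau^*=tf$ is a minimizer. Here $2(\delta^2-1)=4/f^2$. For a feasible $w$, put $y=\|w-1\|^2$. Since $|v|^2\le tf$, we have $\|\tau^*-wv\|^2\le t^2+tf(y-1)$. Concavity of the square root gives

$$
\|\tau^*-wv\|\le t+\frac{f(y-1)}2,\qquad \sqrt{2(\delta^2-y)}\le\frac2f-\frac{f(y-1)}2 .
$$

By (3), $R(v)^{1/2}\le t+2/f$. The choice $w=0$ shows that $R^{1/2}\ge t+2/f$ everywhere. ∎

**Proof of Proposition 3.3:**

Note that $x<1/2$. Suppose $\kappa\le x^2$. Let $\beta(s)=\sqrt{2(\delta^2-1+s)}$, which is defined for $s\ge\kappa$ by (c). The constant weight $w=x$ is feasible in (3), because $(1-x)^2\le1-\kappa\le\delta^2$. By Cauchy–Schwarz and $\sqrt S\ge t$,

$$
\|\Delta-xv\|\ge\sqrt S-\frac{x\,v^\top\tau^*}{\sqrt S}\ge\sqrt S-x(f-\eta).
$$

Together with (d), this gives

$$
R(v)^{1/2}-R(\tau)^{1/2}\ge\beta(2x-x^2)-\beta(x^2)-x(f-\eta).
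$$

At every radius, $\delta^2-1\le2/f^2$, so $\beta(2x)\le(2/f)\sqrt{1+xf^2}$. Since $\beta'=1/\beta$,

$$
\beta(2x-x^2)-\beta(x^2)\ge\frac{2x(1-x)}{\beta(2x)}\ge xf\Big(1-x-\frac{xf^2}2\Big)=xf-\frac{x\eta}2 .
$$

Thus $R(v)^{1/2}-R(\tau)^{1/2}\ge x\eta/2$. Taking $w=1$ in (3) shows that $R^{1/2}\ge\sqrt2\delta$ everywhere. Hence $R(v)-R(\tau)\ge\delta x\eta$, a contradiction. So $\kappa>x^2$, and (e) gives the distance bound. ∎

**Proof of Proposition 3.4:**

(1) Let $\tau\in\mathcal C_\eta$ and $s=\tau^\top\tau^*/t$. Then

$$
|\tau-s_\eta\tau^*/t|^2\le s(t-2s_\eta)+s_\eta^2\le s_\eta(t-s_\eta).
$$

The last step holds because either $s_\eta=t/2$ or $s\ge s_\eta>t/2$.

(2) By (4), $R_\pi(\tau)$ is a continuous function of $\tau$ and $\Gamma=\operatorname{Var}_\pi(\Delta)$. The possible $\Gamma$ form a compact convex set, because $\Pi$ is convex, weakly compact and has uniformly integrable second moments. The map from $\Gamma$ to its set of minimizers has a closed graph and nonempty convex values in $\mathcal B$. Hence $\mathcal T$ is compact.

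Suppose $\mathcal T$ were the union of two disjoint nonempty compact sets. Each set of minimizers would lie in exactly one of them. This would split the convex set of matrices $\Gamma$ into two disjoint nonempty closed sets, which is impossible.

(3) Since $\mathcal T\subset\mathcal T_\eta\cup\mathcal C_\eta$, by (1) it suffices to find one point of $\mathcal C_\eta$ within $d$ of $\mathcal L$ whenever $\mathcal T\ne\mathcal T_\eta$. If $\mathcal T_\eta$ is empty, use the point of $\mathcal T$ in the hypothesis. Otherwise, connectedness gives $\tau\in\mathcal T$ with $\tau^\top\tau^*=t(f-\eta)$. This point belongs to both $\mathcal T_\eta$ and $\mathcal C_\eta$. ∎

**Proof of Proposition 3.5:**

We have $\mu_0^2=2S/(\delta^2-1)$ and $|\tau|^2\le t^2\le S$. By (c),

$$
1-\frac{\kappa\delta^2}{\delta^2-1}\le\frac{\mu^2}{\mu_0^2}\le1 .
$$

Hence $|\tau|^2\le\mu\le\mu_0$ and $\mu_0-\mu\le\mu_0\kappa\delta^2/(\delta^2-1)$. By (b), $\|\mu-\tau^\top\Delta\|\le\mu_0\sqrt\kappa$. Therefore

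$$
\|\mu_0-\tau^\top\Delta\|\le\frac{2\delta^2\mu_0}{\delta^2-1}\sqrt\kappa .
$$

Next, $v^\top\tau\le(|v|^2+\mu_0)/2$, so (a) gives

$$
\frac{\kappa(\mu_0-|v|^2)}2\le\kappa(\mu_0-v^\top\tau)=\mathbb E[w(\mu_0-v^\top\Delta)]\le\sqrt\kappa\,\|\mu_0-v^\top\Delta\| .
$$

The last two displays prove the claim. ∎

## Appendix B: Proof of the Computational Results

Put $Z=\Delta-\tau^*$ and $G_\pi=\mathbb E_\pi|Z|^2=S_\pi-t^2$. Proposition 3.1(c) gives $\mu^2\delta^2\ge2G_\pi$. With (5), this yields, for $G_\pi>0$,

$$
(1-\kappa)\mu\le t^2,\qquad 1-\kappa\le\frac{t^2\delta}{\sqrt{2G_\pi}} .\tag{B.1}
$$

We use the following consequence of the ellipsoid method. Let $\phi$ be a continuous convex function with a known bound on an explicit rational polytope or ball. If $\phi$ can be evaluated at rational points to any number of bits in polynomial time, then so can its minimum. This follows by applying the reduction from weak optimization to weak membership (Grötschel, Lovász and Schrijver, 1988, Section 4.3) to the truncated epigraph within its affine hull.

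**Proof of Theorem 4.1:**

Choose a rational $\eta\in(0,f/2)$ with $r_{2\eta}+\eta<r+\varepsilon$, and let $x$ be as in Proposition 3.3. All constants depend only on $t,\delta,M,\eta$. We construct a finite list $\mathcal L$ with two properties:

- (L1) every point of $\mathcal L$ is within $\eta$ of $\mathcal T$;
- (L2) every point of $\mathcal T_{2\eta}$ is within $\eta$ of $\mathcal L$.

*Step 1. Couplings with large total variance.* Assumption 2 gives $\operatorname{Var}_\pi(\Delta)\preceq4MI$. By Proposition 3.1(a), $\kappa(\tau-\tau^*)=\mathbb E[(w-\kappa)Z]$ and $\operatorname{Var}(w)=\kappa(1-\kappa)$. For $\kappa>0$, it follows that

$$
|\tau-\tau^*|^2\le4M(1-\kappa)/\kappa .
$$

By (B.1), there is an integer constant $G_0$ such that $G_\pi\ge G_0$ implies $|\tau-\tau^*|\le\eta$ for every minimizer. A linear program decides whether some coupling has $G_\pi\ge G_0$. If one does, put $\tau^*$ in $\mathcal L$. It remains to treat the polytope $\Pi_0=\{\pi:G_\pi\le G_0\}$. If it is empty, go to Step 5.

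*Step 2. Candidates.* Let $\mathcal D$ contain $0$ and, with both signs, each possible nonzero value of $Z$ rescaled by a power of two to have length in $[1,2)$. Then $|\mathcal D|\le2n^2+1$. Fix an integer $L\ge\sqrt{G_0}/x$.

Suppose $\tau\in\mathcal T_{2\eta}$ minimizes $R_\pi$ for some $\pi\in\Pi_0$. Proposition 3.3 with $v=\tau$ gives $\kappa>x^2$. Moreover,

$$
\tau-\tau^*=\frac{\mathbb E[wZ]}\kappa,\qquad \frac{\mathbb E[|w||Z|]}\kappa\le\sqrt{G_0/\kappa}\le L .
$$

So $(\tau-\tau^*)/L$ is the mean of a distribution on $\mathcal D$. The average of $J$ independent draws from it has mean squared error at most $4/J$. Consequently, some point

$$
v=\tau^*+\frac LJ(d_1+\dots+d_J),\qquad d_i\in\mathcal D,
$$

lies within $\zeta=2L/\sqrt J$ of $\tau$.

Enumerate all such $v$, and call $v$ a candidate if $|v|\le2t$ and $v^\top\tau^*\le t(f-\eta)$. If $\zeta\le\eta$, the point just found is a candidate. The number $J$ will be a constant, so there are polynomially many candidates.

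*Step 3. A test for candidates.* Define

$$
g(v)=\min_{\pi\in\Pi_0}\Big\{R_\pi(v)-\min_\tau R_\pi(\tau)\Big\}.
$$

Fix a positive rational $\theta\le\min\{\delta x\eta,\,x^2\eta^2\}$. By Proposition 3.3, a candidate with $g(v)<\theta$ is within $\eta$ of $\mathcal T$.

By (3), $R_\pi^{1/2}$ is $(1+\delta)$-Lipschitz, and it is bounded by a constant for $\pi\in\Pi_0$ and $|v|\le2t$. The candidate found in Step 2 therefore has $g(v)\le C\zeta$. Choose $J$ so that $\zeta\le\eta$ and $C\zeta\le\theta/4$.

Compute each $g(v)$ to within $\theta/8$, and add $v$ to $\mathcal L$ if the computed value is at most $\theta/2$. Together with Step 1, this gives (L1) and (L2).

*Step 4. The test takes polynomial time.* For fixed $v$, formula (4) depends on $\pi$ only through the two linear functions $a$ and $b$. They are bounded by constants on $\Pi_0$, and (4) is uniformly continuous in $(a,b,|v|)$ on bounded sets. A fixed grid for $(a,b)$ thus cuts $\Pi_0$ into a constant number of polytopes, on each of which $R_\pi(v)$ varies by at most $\theta/16$. It suffices to maximize $\pi\mapsto\min_\tau R_\pi(\tau)$ on each nonempty one.

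The risk $R_\pi(\tau)$ is concave in $\pi$, because a mixture of feasible perturbations in (2) is feasible for the mixed coupling. Its minimum over $\tau$ is therefore concave as well. There are now three nested convex problems:

1. Evaluate $R_\pi(\tau)$ by the concave maximization over $y$ in (4).
2. Minimize it over $|\tau|\le t$.
3. Maximize the result over the polytope.

All three objectives are continuous and bounded, so the ellipsoid method applies at each level.

*Step 5. The output.* If $\mathcal L$ is empty, (L2) gives $\mathcal T\subset\mathcal C_{2\eta}$. Return $s_{2\eta}c^\top\tau^*/t$, whose error is at most $r_{2\eta}$ by Proposition 3.4(1). Otherwise, (L1), (L2) and Proposition 3.4(3) give

$$
U(c)-2r_{2\eta}-\eta\le\max_{v\in\mathcal L}c^\top v\le U(c)+\eta .
$$

Return this maximum plus $r_{2\eta}$. In both cases the error is at most $r_{2\eta}+\eta<r+\varepsilon$, which leaves room for rational rounding. ∎

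**Proof of Theorem 4.2:**

*Step 1. The source problem.* Given $m$ triples on $N$ vertices, it is NP-complete to decide whether the vertices can be colored with two colors so that no triple is monochromatic (Lovász, 1973).

Draw a triple uniformly. Let $A$ be that triple with probability $1/2$, and otherwise a uniformly chosen singleton inside it. For $u\in\mathbb R^N$, write $u(A)=\sum_{i\in A}u_i$. A proper coloring $\chi\in\{\pm1\}^N$ always has $|\chi(A)|=1$. If there is no proper coloring, we claim that

$$
\mathbb E\big(|\ell|-|u(A)|\big)^2\ge\frac{\ell^2}{5m}\qquad\text{for all }\ell\in\mathbb R,\ u\in\mathbb R^N.\tag{B.2}
$$

Color the vertices by the signs of $u$, counting zero as positive. Some triple is monochromatic. Let $\bar u$ be the average of $|u_i|$ over it. Given that this triple is drawn, Jensen's inequality bounds the expectation below by

$$
\tfrac12(|\ell|-3\bar u)^2+\tfrac12(|\ell|-\bar u)^2\ge\ell^2/5 .
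$$

This proves (B.2).

*Step 2. The experiment.* By (1), we can fix rational $\sigma,k>0$ such that $s=f\sqrt{1+2\sigma^2/t^2}$ satisfies

$$
(1+k^2)s<t,\qquad r-\varepsilon/2<ks<r .\tag{B.3}
$$

To do so, choose $\sigma$ with $s\in(f,t)$ and $\sqrt{s(t-s)}>r-\varepsilon/2$, and then take $k$ slightly below $\sqrt{(t-s)/s}$.

Replace the hypergraph by $\lceil3\sigma^2\rceil$ disjoint copies, and let $N,m,A$ refer to the new hypergraph. For a small rational constant $\gamma_0>0$, put $\alpha=\gamma_0/N$ and $\gamma=\gamma_0\alpha/m$. In $\mathbb R\times\mathbb R\times\mathbb R^N$, define

$$
Y(1)=(t,0,0)+\alpha\xi_1(k,1,0)+\gamma\xi_2(k,-1,0),\qquad Y(0)=(0,0,\sigma\xi_0\mathbf 1_A).
$$

Here $\xi_1,\xi_2$ are independent uniform signs, and $\xi_0$ is a uniform sign independent of $A$. The coupling between $(\xi_1,\xi_2)$ and $(\xi_0,A)$ is unrestricted.

Assumption 1 holds with polynomially bounded numbers. Since $u(A)^2\le3\sum_{i\in A}u_i^2$ and $\mathbb P(i\in A)\le1/\lceil3\sigma^2\rceil$, we have $\operatorname{Var}(Y(0))\preceq I$. Also $\operatorname{Var}(Y(1))\preceq I$ for small $\gamma_0$.

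For every coupling,

$$
S=t^2+2\sigma^2+(\alpha^2+\gamma^2)(1+k^2).
$$

Put $\mu_0=f\sqrt S$ and $s'=\mu_0/t=s+O(\gamma_0^2)$. Here and below, implied constants do not depend on the hypergraph, the coupling or $\gamma_0$. For $\tau=(\tau_1,\tau_2,u)$,

$$
\tau^\top\Delta=t\tau_1+\alpha\xi_1(k\tau_1+\tau_2)+\gamma\xi_2(k\tau_1-\tau_2)-\sigma\xi_0u(A).\tag{B.4}
$$

*Step 3. No proper coloring.* Fix any coupling, and let $v_-=(s',-ks',0)$. By (B.3), $\mu_0-|v_-|^2$ is bounded away from zero for small $\gamma_0$. By (B.4), $\|\mu_0-v_-^\top\Delta\|=2ks'\gamma$. Proposition 3.5 then gives $\|\mu_0-\tau^\top\Delta\|=O(\gamma)$ for every minimizer.

Separate the mean from the centered part and use $|\tau|\le t$. This yields

$$
\tau_1=s'+O(\gamma),\qquad \big\|\alpha\xi_1(k\tau_1+\tau_2)-\sigma\xi_0u(A)\big\|=O(\gamma).\tag{B.5}
$$

So far we have not used the absence of a proper coloring. When there is none, (B.2) bounds the last norm below by $\alpha|k\tau_1+\tau_2|/\sqrt{5m}$. Hence $k\tau_1+\tau_2=O(\gamma_0)$, and $\tau_2=-ks+O(\gamma_0)$. For small $\gamma_0$, case (i) holds.

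*Step 4. A proper coloring $\chi$ exists.* Couple $\xi_1=\xi_0\chi(A)$, with $\xi_2$ independent of $(\xi_0,A)$. Let

$$
v_+=\big(s',\ ks',\ (2\alpha ks'/\sigma)\chi\big).
$$

Then $v_+^\top\Delta=\mu_0$ almost surely, and $|v_+|^2=|v_-|^2+O(\gamma_0^2)<\mu_0$. By Proposition 3.5, every minimizer satisfies $\tau^\top\Delta=\mu_0$ almost surely. Taking the mean in (B.4) gives $\tau_1=s'$. Independence of $\xi_2$ gives $\tau_2=k\tau_1=ks'>r-\varepsilon$.

Under the independent coupling, the norm in (B.5) is at least $\alpha|k\tau_1+\tau_2|$, so $\tau_2<-r+\varepsilon$ as in Step 3. Since $\mathcal T$ is connected, case (ii) holds.

Each conclusion holds for all minimizers under the coupling in question, so the reduction does not rely on tie-breaking. Finally, an estimate of the sharp upper bound on $\tau_2$ with error below $r-\varepsilon$ is negative in case (i) and positive in case (ii). ∎

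**Proof of Proposition 4.1:**

Use the same source problem. In $\mathbb R\times\mathbb R^N$, let $c=(1,0)$ and

$$
Y(1)=(t+\Lambda\xi_1,0),\qquad Y(0)=(0,\Lambda\Lambda'\xi_0\mathbf 1_A).
$$

Here $\Lambda'=\lceil tN/\varepsilon\rceil$ and $\Lambda=Cm\Lambda'$, for a large integer constant $C$. By (B.1), every minimizer has $\kappa>0$ and $\delta^2-1+\kappa\ge\delta^2/2$. Proposition 3.1(c) then gives $\mu\le2\sqrt S/\delta=O(\Lambda\Lambda')$, with an implied constant that does not depend on $C$. By (b) and (B.1),

$$
\operatorname{Var}(\tau^\top\Delta)\le\mu^2(1-\kappa)\le t^2\mu=O(\Lambda\Lambda').
$$

If there is no proper coloring, (B.2) bounds this variance below by $\Lambda^2\tau_1^2/(5m)$. Thus $\tau_1^2=O(1/C)$, and $U(c)\le\varepsilon$ for large $C$.

If $\chi$ is a proper coloring, couple $\xi_1=\xi_0\chi(A)$. Then $v=(1,\chi/\Lambda')$ has $v^\top\Delta=t$ almost surely. Since $\kappa>0$, part (a) gives $v^\top\tau=t$. Hence $\tau_1\ge t-t\sqrt N/\Lambda'\ge t-\varepsilon$. ∎

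## Appendix C: Proof of Theorem 5.1

Let $D(P,P')=\max_jW_2(P_j,P_j')$, and fix $\eta\in(0,f/2)$.

*Step 1. Nearby marginals.* We show that there is $d>0$ such that, for $P,P'\in\mathcal P$,

$$
D(P,P')\le d\quad\Longrightarrow\quad|U_P-U_{P'}|\le2r_{2\eta}+\eta .\tag{C.1}
$$

Take $d\le\eta/2$. Given a coupling $\pi$ of $P$, glue to it optimal transport plans from each $P_j$ to $P_j'$. This yields a coupling $\pi'$ of $P'$ with $\|\Delta-\Delta'\|\le2d$. The average effects differ by at most $2d$. By (2), $R_\pi^{1/2}$ and $R_{\pi'}^{1/2}$ also differ by at most $2d$ everywhere.

Suppose $\tau\in\mathcal T_{2\eta}(P)$ minimizes $R_\pi$. Then

$$
\tau^\top\mathbb E\Delta'\le t(f-\eta),\qquad R_{\pi'}(\tau)-\min R_{\pi'}\le Cd,
$$

where $C$ depends only on $B,t,\delta$. For small $d$, Proposition 3.3 places $\tau$ within $\eta$ of $\mathcal T(P')$. The same holds with $P$ and $P'$ exchanged.

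If either $\mathcal T_{2\eta}(P)$ or $\mathcal T_{2\eta}(P')$ is nonempty, Proposition 3.4(3) applies in both directions and gives (C.1). If both are empty, Proposition 3.4(1) places the two identified sets in balls of radius $r_{2\eta}$ whose centers are within $2d\le\eta$. Again (C.1) holds.

*Step 2. The upper bound.* The class $\mathcal P$ is totally bounded under $D$, so it contains a finite $d/4$-net. Let $\hat P$ be the pair of empirical marginals, defined arbitrarily if an arm is empty, and let $P^\circ$ be the first nearest net point. Define $\hat U$ as the midpoint of the infimum and supremum of $U_{P'}$ over $\{P'\in\mathcal P:D(P',P^\circ)\le d/2\}$.

If $D(\hat P,P)\le d/8$, then $D(P,P^\circ)\le d/2$, and (C.1) gives $|\hat U-U_P|\le r_{2\eta}+\eta/2$. This event has probability tending to one uniformly over $\mathcal P$. To see this, partition the ball into finitely many small cells and apply Chebyshev's inequality to their empirical masses. Off this event, the error is at most $2t$. Letting $n\to\infty$ and then $\eta\to0$ shows that the minimax error is at most $r+o(1)$.

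*Step 3. The lower bound.* We may assume $\delta>\bar\delta$. Let $K\ge3$, and rotate so that $c$ is the second coordinate vector. Fix $0<\varepsilon<r$ and take $\sigma,k,s$ as in (B.3). Define $P^\pm$ by $Y(0)=0$ and

$$
Y(1)=(t,0,\sqrt2\sigma\xi_0)+\xi\,(k,\mp1,0),
$$

with zeros in any remaining coordinates. Here $\xi_0$ is a uniform sign. Independently, $\xi$ equals $\gamma$ or $-\gamma$ with probability $p/2$ each, and is zero otherwise. Since $\sqrt{t^2+2\sigma^2}=ts/f<t^2/f$, both pairs belong to $\mathcal P$ for a small fixed $\gamma>0$.

Each pair has a unique coupling, and both have the same $S$. Put $\mu_0=f\sqrt S$ and $s'=\mu_0/t$, so that $s'\to s$ as $p\to0$. Under $P^\pm$, the vector $v=(s',\pm ks',0)$ satisfies $v^\top\Delta=\mu_0$ almost surely, and $|v|^2<\mu_0$ for small $p$. By Proposition 3.5, every minimizer satisfies $\tau^\top\Delta=\mu_0$ almost surely. Because $p>0$, this forces $\tau_1=s'$ and $\tau_2=\pm ks'$. Hence $U_{P^\pm}=\pm ks'$.

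The two laws of the sample are within total variation distance $np$. Every estimator therefore satisfies

$$
\mathbb E_{P^+}|\hat U-U_{P^+}|+\mathbb E_{P^-}|\hat U-U_{P^-}|\ge2ks'(1-np).
$$

Let $p\to0$ and then $\varepsilon\to0$. The minimax error is at least $r$ for every $n$.

For $K=2$, delete the third coordinate, so that $\sigma=0$ and $s=f$, and let $k$ increase to $\sqrt{(t-f)/f}$. The same argument gives the lower bound $\sqrt{f(t-f)}$, which is positive exactly when $\delta>\bar\delta$. ∎
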